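# The Price of Data-Dependent Signs in Dynamic Rank Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence bands for dynamic ranks can be shortened by calibrating the maximum statistic only in the directions seen in the data. These directions are random, and the coverage of the resulting bands has been left open. We settle the question for Gaussian estimates with known covariance. As the nominal level $\alpha$ tends to zero, the worst error probability over all numbers of comparisons, all means and all covariances has exact order $\alpha\{\log(1/\alpha)/\log\log(1/\alpha)\}^{1/2}$. Under nonnegative covariances it lies between $2\alpha-\alpha^2$ and a constant multiple of $\alpha$. If comparisons are kept down to $\theta z_\alpha$ standard errors below zero, where $z_\alpha$ is the normal quantile and $1/\theta$ is not an integer, the worst error is asymptotically $\lceil 1/\theta\rceil\alpha$. The bounds cover a stepwise band whose width depends on the near ties rather than on the numbers of items and time points. Its coverage carries over to the dynamic Bradley-Terry model under a Gaussian coupling, which we verify for local win rates in a complete design.

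*Key words and phrases:* Bradley-Terry model, Confidence band, Familywise error, Gaussian maxima, Moment selection, Signed score difference.

## 1. Introduction

Confidence sets for ranks are usually built from simultaneous comparisons of scores (Liu et al., 2023; Mogstad et al., 2024; Fan et al., 2025). The critical value is a quantile of the largest estimation error. When scores change over time, this maximum runs over all rivals and all time points, although most of these comparisons are never in doubt.

Lu et al. (2024) introduced confidence bands for dynamic ranks and proposed a remedy for this conservativeness, called DRIS. They record the sign of each estimated score difference and bootstrap the maximum in these directions only. The signs are held fixed in the bootstrap, although they come from the very errors being bounded. The authors note this difficulty, leave the step unproved, and suggest the method for general score-based ranking models.

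Related devices appear in two other literatures. In moment selection, inequalities that look slack are removed or recentered before calibration. The threshold diverges with the sample size (Hansen, 2005; Andrews and Soares, 2010), or comes from a simultaneous confidence bound (Romano et al., 2014; Chernozhukov et al., 2019; Bai et al., 2022). Andrews and Barwick (2012) use a finite threshold with a numerical size correction in small dimension. None of these guarantees covers the threshold zero in arbitrary dimension. In multiple testing, Zhao et al. (2019) and Ellis et al. (2020) discard large $p$-values before correcting for multiplicity. They prove validity under independence, and Ellis et al. treat the Bonferroni rule under some forms of dependence. They also give a counterexample with two opposite statistics, which our lower bounds extend. Bounds for the Bonferroni rule do not cover the bootstrap quantile, which can be much smaller.

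In this paper, we determine what the use of observed signs costs in the Gaussian model. The cost is bounded uniformly in the dimension, the means and the covariance, and we find its exact order as $\alpha\to0$. It is not a constant factor in general, but it is one under nonnegative covariances. For a margin proportional to $z_\alpha$ we find the exact limiting constant. The main tool is a rotation of two independent Gaussian vectors, as in Pisier (1986), combined with the maximal ergodic inequality.

Section 2 describes the model and the signed test. Section 3 states the error bounds, and Section 4 applies them to rank bands. Section 5 concludes. All proofs are in the supplementary material.

## 2. Dynamic BT Model and the Signed Test

There are $n$ items with scores $\pi_i^*(t)>0$, $t\in[0,1]$. In the dynamic Bradley-Terry (BT) model the outcomes are independent, and $y_{li}(t)=1$ if item $i$ beats item $l$, which has probability $y_{li}^*(t)=\pi_i^*(t)/\{\pi_i^*(t)+\pi_l^*(t)\}$. A *claim* $j=(i,l,t)$ asserts that $\pi_i^*(t)>\pi_l^*(t)$. Let $J$ be a finite set of claims, and let $\mu_j$ be a scaled difference that is positive exactly when claim $j$ is true.

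The multiplier bootstrap treats the estimates of $\mu$ as
$$X=\mu+Z,\qquad Z\sim N(0,\Sigma),\qquad \sigma_j^2=\Sigma_{jj}>0. \tag{2.1}$$
We work in (2.1) with $\Sigma$ known and possibly singular, and return to binary outcomes in Section 4.2. Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. For nonempty $S\subset J$, define $q_\alpha(S)$ by $P\{\max_{j\in S}Z_j>q_\alpha(S)\}=\alpha$.

The *signed test* with level $\alpha<1/2$ and margin $\kappa\ge0$ proceeds as follows.

1. Set $S_0=\{j:X_j>-\kappa\sigma_j\}$.
2. Given $S_k$, certify every $j\in S_k$ with $X_j>q_\alpha(S_k)$, and let $S_{k+1}$ consist of the others.
3. Stop when nothing is certified or nothing remains.

With $\kappa=0$, the first pass is the Gaussian form of DRIS. The one-sided band of Lu et al. (2024) takes $J$ to be the claims that a fixed item is superior, and their two-sided band adds the reverse claims. Later passes use the stepdown principle of Romano and Wolf (2005).

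Let $\mathcal E(\alpha,\kappa)$ be the supremum, over all $J$, $\mu$ and $\Sigma$, of the probability of certifying some $j$ with $\mu_j\le0$. Put $\mathcal E(\alpha)=\mathcal E(\alpha,0)$. Let $\mathcal E_+(\alpha)$ be the same supremum restricted to $\Sigma$ with nonnegative entries.

## 3. Error of the Signed Test

### 3.1 Using Signs Only

We begin with two elementary facts.

**Proposition 1.** *Let $\kappa=0$ in model (2.1).*

*(a) If $J$ consists of pairs of opposite statistics $\pm X_j$, the first pass errs with probability at most $2\alpha$. Equality holds for a single tied pair.*

*(b) If $\mu=0$ and $\Sigma=I$, the error probability tends to $2\alpha-\alpha^2$ as $|J|\to\infty$.*

Thus the signed bands do not have their nominal level. Part (a) holds because the two-sided signed band contains the unsigned band at level $2\alpha$, so it gains little. Larger gains come from the one-sided band and from later passes, where the calibration set can be a tiny random part of $J$. Our main theorem covers these cases.

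**Theorem 1.** *There are absolute constants $c,C,\alpha_0>0$ such that, for $\alpha\le\alpha_0$,*
$$c\,\alpha\sqrt{\frac{\log(1/\alpha)}{\log\log(1/\alpha)}}\;\le\;\mathcal E(\alpha)\;\le\;C\,\alpha\sqrt{\frac{\log(1/\alpha)}{\log\log(1/\alpha)}}.$$

**Remark 1.** A correction that depends on $\alpha$ alone therefore makes the test valid for every Gaussian score estimator. Division by a constant does not suffice. The required correction is nevertheless mild, since it changes $z_\alpha$ by $o(1)$ as $\alpha\to0$.

The unbounded factor is caused by negative dependence.

**Theorem 2.** *There is an absolute constant $C$ such that $2\alpha-\alpha^2\le\mathcal E_+(\alpha)\le C\alpha$ for all $\alpha<1/2$.*

**Remark 2.** Suppose that the errors of different items are independent, and that each is Gaussian white noise smoothed by a nonnegative kernel. The claims that a fixed item is superior then have nonnegative covariances across rivals and times. Theorem 2 thus applies to the one-sided band on any finite time grid, however fine.

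### 3.2 Using a Margin

One may also keep the level and retain claims whose estimates are moderately negative.

**Theorem 3.** *Fix $\theta>0$ such that $1/\theta$ is not an integer. Then*
$$\lim_{\alpha\to0}\frac{\mathcal E(\alpha,\theta z_\alpha)}{\alpha}=\Big\lceil\frac1\theta\Big\rceil .$$

**Remark 3.** The margin needed for an asymptotically exact level is thus, to first order, the quantile $z_\alpha$ of a single comparison. Below it the error rises in integer steps. In Theorems 1 and 3, the lower bounds come from statistics whose directions form a regular simplex.

## 4. Inference of Dynamic Ranks

### 4.1 Confidence Band of Rank

Let $J$ contain all claims $(i,l,t)$ with $i\ne l$ and $t$ in a finite grid $\mathcal T$, and run the signed test with $\kappa=0$. Define
$$\underline R_i(t)=1+\#\{l:(l,i,t)\text{ is certified}\},\qquad \overline R_i(t)=n-\#\{l:(i,l,t)\text{ is certified}\}.$$
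If no false claim is certified, these intervals contain the true ranks of all items at all grid times, however ties are broken. In model (2.1) this has probability at least $1-\mathcal E(\alpha)$.

To describe the width, let $W$ be the smallest nonnegative number such that
$$P\{|Z_j|\le W+|\mu_j|/4\text{ for all }j\}\ge1-\alpha.$$

**Proposition 2.** *In model (2.1), with probability at least $1-\alpha$, for all $i$ and $t\in\mathcal T$,*
$$\overline R_i(t)-\underline R_i(t)\le\#\{l\neq i:|\mu_{(i,l,t)}|\le4W\}.$$
*If $\sigma_j\le1$ and $\#\{j:|\mu_j|\le s\}\le B(1+s)$ for all $s\ge0$, where $B\ge1$, then $W\le\{2\log(7B/\alpha)\}^{1/2}$.*

The multiplicity is therefore governed by the number $B$ of near ties per standard error, with no further dependence on $n$ or $|\mathcal T|$.

### 4.2 Binary Comparisons

Consider a sequence of problems, and let $\ell\to\infty$ with $\log|J|=O(\ell)$. Run the test with estimates $\hat X$ and with quantiles computed from $N(0,\hat\Sigma)$.

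**Assumption (A).** The estimates can be coupled with $Z\sim N(0,\Sigma)$ so that $\max_j|\hat X_j-\mu_j-Z_j|=o_p(\ell^{-1/2})$ and $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|=o_p(\ell^{-2})$. The $\sigma_j$ are bounded away from zero and infinity.

As an example, suppose that every pair is compared at the times $k/M$, $k=1,\dots,M$. Suppose also that the score ratios are uniformly bounded and the $y_{li}^*$ are uniformly Lipschitz. Let $\bar y_{li}(t)$ average the outcomes within distance $h$ of $t$, and set
$$\hat X_{(i,l,t)}=\sqrt{Mh/n}\,\Big\{\sum_{s\ne i}\bar y_{si}(t)-\sum_{s\ne l}\bar y_{sl}(t)\Big\}. \tag{4.1}$$
Define $\mu$ by putting $y^*$ in place of $\bar y$. Then $\mu_{(i,l,t)}$ has the sign of $\pi_i^*(t)-\pi_l^*(t)$. Obtain $\hat\Sigma$ from the covariance of $\hat X$ by replacing each Bernoulli variance $y^*(1-y^*)$ with $\bar y(1-\bar y)$.

**Proposition 3.** *Under Assumption (A), the upper limit of the noncoverage probability of the band is at most $\mathcal E(\alpha')$ for every $\alpha'\in(\alpha,1/2)$. The assumption holds for (4.1) with $\ell=\log(nM|\mathcal T|)$, provided that $Mh/\ell^5\to\infty$ and $nMh^3\ell\to0$.*

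## 5. Conclusion

In the Gaussian model, reading the directions of comparisons from the data inflates the error by an amount that stays bounded as the number of comparisons grows. We have found its exact order, and the exact constant when a margin is used. These sharp statements concern $\alpha\to0$. The constants in the upper bounds of Theorems 1 and 2 are not optimized and do not yet give a numerical correction at conventional levels. We have verified Assumption (A) for local win rates, but not for the spectral estimator on sparse graphs.

## Supplementary Materials

Throughout, $\gamma$ is standard Gaussian measure, $z=z_\alpha$, and $c,C$ denote constants that do not depend on $\alpha$ or on the model. In S2–S5, $\alpha$ is sufficiently small. We use $\bar\Phi(z+g)\le\alpha\exp(-gz)$ for $g\ge0$, and $\log(1/\alpha)\sim z^2/2$. We also use three classical results.

- *Isoperimetry* (Borell, 1975). The $g$-neighborhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+g)$. We also use the concentration bound $\gamma(f\le Ef-s)\le\exp\{-s^2/(2L^2)\}$ for $L$-Lipschitz $f$.
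- *Maximal ergodic inequality* (Wiener, 1939). If a flow $U_\theta$ preserves a probability $Q$, then $Q\{\sup_{T>0}T^{-1}\int_0^T1_G\circ U_\theta\,d\theta\ge b\}\le Q(G)/b$.
- *Association* (Pitt, 1982). For a Gaussian vector with nonnegative covariances, an increasing event and a decreasing event are nonpositively correlated.

### S1. Reduction to Systems of Half-Spaces

Consider a finite ordered list, indexed by $e$, of unit vectors $u_e$, numbers $d_e\ge0$ and $r_e>0$, and disjoint nonempty Borel sets $A_e$. Put
$$H_e=\{p:\langle u_e,p\rangle>r_e\},\qquad R_e(v)=\bigcup\{H_f:f\ge e,\ \langle u_f,v\rangle>d_f-\kappa\}.$$
The list is a *system* of level $\alpha$ and margin $\kappa$ if
$$\langle u_e,x\rangle>r_e+d_e\quad\text{and}\quad\gamma(R_e(x))\le\alpha\qquad\text{for all }x\in A_e. \tag{S.1}$$
The margin is zero unless stated otherwise. Since $H_e\subset R_e(x)$, we have $r_e\ge z$.

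Let $A=\bigcup A_e$. For $x\in A_e$ write $u(x)=u_e$ and $d(x)=d_e$. Write $y\succeq x$, and call $y$ later than $x$, if the index of $y$ is at least that of $x$. The set
$$N(x)=\{y\in A:y\succeq x,\ \langle u(y),x\rangle>d(y)-\kappa\}$$
lies in $R_e(x)$, so
$$\gamma(N(x))\le\alpha. \tag{S.2}$$

**The error event is covered by a system.** Write $Z_j=\sigma_j\langle u_j,x\rangle$ with $x\sim\gamma$, and let $J_0=\{j:\mu_j\le0\}$. At the first pass that certifies some $j\in J_0$, the current set contains $S_0\cap J_0$. Hence $X_j>q_\alpha(S_0\cap J_0)$.

List the pairs $e=(S,j)$ with $j\in S\subset J_0$ in nondecreasing order of $q_\alpha(S)$. Set $u_e=u_j$, $d_e=-\mu_j/\sigma_j$ and $r_e=q_\alpha(S)/\sigma_j$. Let $A_e$ be the event that $S_0\cap J_0=S$ and that $j$ is the first element of $S$ with $X_j>q_\alpha(S)$, and omit the empty events. For $x\in A_e$, the set $R_e(x)$ lies in $\{\max_{k\in S}Z_k>q_\alpha(S)\}$. Thus (S.1) holds, and it suffices to bound $\gamma(A)$ for systems.

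Shrinking the sets $A_e$ or deleting indices preserves a system. We need three further operations.

**Raising.** If every $r_e$ is increased by $g$, the second bound in (S.1) improves to $\alpha\exp(-gz)$. This follows from isoperimetry, because the old union contains the $g$-neighborhood of the new one.

**Shifting.** Replace $A_e$ by $A_e+v$ and $d_e$ by $d_e+\langle u_e,v\rangle$. If the new $d_e$ are nonnegative, the result is a system of the same level and margin, and
$$\gamma(A+v)=\int_A\exp(-\langle v,x\rangle-|v|^2/2)\,d\gamma(x).$$

**Slicing.** Let $\kappa=0$ and $z>1$. Let $V$ be a subspace and let $w\in V$ with $|w|\le1$. Then the slices $\{x'\in V^\perp:w+x'\in A_e\}$ form a system of level $9\alpha$.

To see this, let $u_e'$ be the projection of $u_e$ on $V^\perp$, and put
$$s_e=d_e-\langle u_e,w\rangle,\qquad d_e'=\max(s_e,0),\qquad r_e'=r_e+\min(s_e,0)>0.$$
On the slice, $\langle u_e',x'\rangle>r_e'+d_e'$. Thus $u_e'\neq0$ if the slice is nonempty, and we may divide by $|u_e'|$. Next, $\langle u_f',x'\rangle>d_f'$ implies $\langle u_f,w+x'\rangle>d_f$, and $r_f'\ge\min(r_f,r_f-\langle u_f,w\rangle)$. The new union is therefore covered by the slices of $R_e(w+x')$ at $0$ and at $w$. If $p'$ belongs to the slice at $w$, the fiber of $R_e(w+x')$ over $p'$ contains a half-space of $V$ that contains $w$. That slice thus has measure at most $\alpha/\bar\Phi(1)<7\alpha$. In the same way, the slice at $0$ has measure at most $2\alpha$.

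### S2. A Coarse Bound

Put $\psi(\alpha)=\alpha\log^3(1/\alpha)$. Then $\psi(\alpha)\le C\alpha z^6$, and $\psi(\alpha\exp(-s))\le C\psi(\alpha)\exp(-s/2)$ for $s\ge0$. Let $K=\lceil\log_2(1/\alpha)\rceil$.

**Lemma S1.** *Suppose that $d_e\le r_e/\{36(K+1)\}$ for all $e$. Then $\gamma(A)\le C\psi(\alpha)$, even if the first condition in (S.1) is weakened to $\langle u_e,x\rangle>r_e+d_e/2$.*

*Proof.* We still have $r_e\ge z$. For integers $k\ge1$, put $R_e^k(v)=R_e(v/\sqrt k)$ and $D_e^k=\{v:\gamma(R_e^k(v))\le k\alpha\}$. The sets $D_e^k$ increase in both $e$ and $k$.

Since $D_e^1\supset\bigcup_{f\le e}A_f$, the indices with $\gamma(D_e^1)<\alpha$ contribute at most $\alpha$ to $\gamma(A)$. For every other $e$, there are $k\le K$ and $0\le i\le K$ such that
$$\gamma(D_e^{k+1})\le2\gamma(D_e^k),\qquad 2^{-i-1}<\gamma(D_e^{k+1})\le2^{-i}.$$
Fix $(k,i)$. Let $F$ be the corresponding class of indices, and let $a=\gamma(\bigcup_{e\in F}A_e)$. Define
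$$G=\bigcup_{e\in F}\{(p,v):v\in D_e^{k+1},\ p\in R_e^{k+1}(v)\},$$
$$\Omega=\bigcup_{e\in F}\{(x,w):x\in A_e,\ w\in D_e^k,\ \langle u_e,w\rangle\ge-\sqrt3\,r_e\}.$$
For fixed $v$, the section of $G$ is $R_e^{k+1}(v)$ for the smallest eligible $e$. As the $D_e^{k+1}$ are nested, $\gamma^{\otimes2}(G)\le(k+1)\alpha2^{-i}$. Since $\bar\Phi(\sqrt3z)\le\alpha/2$, we also have $\gamma^{\otimes2}(\Omega)\ge a2^{-i-3}$.

Take $(x,w)\in\Omega$ with index $e$, which we suppress, and consider the measure-preserving flow
$$p_\theta=x\cos\theta-w\sin\theta,\qquad v_\theta=x\sin\theta+w\cos\theta.$$
For $0\le\theta\le\pi/2$, the inequality $\sin\theta+\sqrt k\cos\theta\le\sqrt{k+1}$ gives $R^{k+1}(v_\theta)\subset R^1(x)\cup R^k(w)$. Hence $v_\theta\in D^{k+1}$.

Write $(\langle u,x\rangle,\langle u,w\rangle)=\varrho(\cos\omega,\sin\omega)$ with $|\omega|<\pi/2$, and let $\phi=\arccos(r/\varrho)$. Then $|\omega|<\phi$ and $\omega\ge-\pi/3$. If $\theta+\omega\in(\phi/6,\phi)$, then $\langle u,p_\theta\rangle=\varrho\cos(\theta+\omega)>r$ and
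$$\langle u,v_\theta\rangle>\frac{\varrho\sin\phi}{6}=\frac{\sqrt{\varrho^2-r^2}}6\ge\frac{\sqrt{rd}}6\ge\sqrt{k+1}\,d.$$
So $(p_\theta,v_\theta)\in G$ for every such $\theta\in[0,\pi/2]$.

If $\omega>\phi/6$, this covers all small $\theta$. Otherwise take $T=\phi/3-\omega\le\min(\pi/2,4\phi/3)$. The flow then spends at least $\phi/6\ge T/8$ of the interval $[0,T]$ in $G$. The maximal inequality gives $\gamma^{\otimes2}(\Omega)\le8\gamma^{\otimes2}(G)$, so $a\le64(K+1)\alpha$. Summing over the $K(K+1)$ classes completes the proof. ∎

**Lemma S2.** *If a system has $d_e\ge g$ for all $e$, where $0\le g\le1$, then $\gamma(A)\le C\psi(\alpha)\exp(-gz/72)$.*

*Proof.* Let $\delta_0=1/\{36(2K+1)\}$, so that $z^2\delta_0\ge c$. For the indices with $d_e\le\delta_0r_e$, raise $r_e$ by $g/2$ and apply Lemma S1 at level $\alpha\exp(-gz/2)\ge\alpha^2$.

Divide the other indices into the classes
$$b^{2/3}<1+d_e/r_e\le b,\qquad b=(1+\delta_0)^{(3/2)^i},\quad i\ge1.$$
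Fix a class, put $t=1-1/b$, and note that $\log b\ge\max(t,\delta_0)$. Rotate $(x,w)$ to
$$v=\sqrt t\,x+\sqrt{1-t}\,w,\qquad p=\sqrt{1-t}\,x-\sqrt t\,w,$$
so that $x=\sqrt t\,v+\sqrt{1-t}\,p$. Suppose that $x\in A_e$ and $0\le\langle u_e,w\rangle\le z\sqrt{\delta_0}/12$. The second condition has probability at least $c$. Then $\sqrt t\langle u_e,v\rangle\ge t(r_e+d_e)\ge d_e$, and
$$\langle u_e,p\rangle>b^{1/6}r_e-\frac{r_e\log b}{12}\ge r_e+\frac{r_e\log b}{12}\ge r_e+g',\qquad g'=\frac g{36}+\frac{z\log b}{24}.$$
The last step uses $r_e\ge z$ and $r_e\log b\ge\min(d_e,r_e)\log2\ge2g/3$.

Now fix $v$ and keep the indices of the class with $\sqrt t\langle u_e,v\rangle\ge d_e$. For any such index $f$, $\langle u_f,p\rangle>0$ implies $\langle u_f,x\rangle>d_f$. By raising, the sets $\{p:x\in A_e,\ \langle u_e,p\rangle>r_e+g'\}$ form a system of level $\alpha\exp(-g'z)$ in which every $d_e$ is zero. By Lemma S1 and Fubini's theorem, the class has measure at most
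$$C\psi(\alpha)\exp\{-gz/72-z^2(\log b)/48\}.$$
Since $z^2\log b\ge c(3/2)^i$, these bounds are summable. ∎

### S3. Proof of Theorem 1

Put $\lambda=\sqrt{\log z}$. Call a set *negligible* if its measure is $O(\alpha z^{-B})$ for every fixed $B$, uniformly over systems and over any vectors involved. By Lemma S2, the indices with $d_e>z^{-1/2}$ contribute a negligible set. In S3 and S4 we therefore assume that $d_e\le z^{-1/2}$.

**Lemma S3.** *Let $A'\subset A$ have measure $a'>0$, and let $x,y$ be independent with law $\gamma(\cdot\mid A')$.*

*(a) For $v\ne0$, the set $\{x\in A:\langle v,u(x)\rangle\ge0,\ \langle v,x\rangle\le-|v|\log z\}$ is negligible.*

*(b) If $a'\ge\alpha/z$ and $\gamma(N(x)\cap A')\le\beta$ on $A'$, then $E|\langle u(x),u(y)\rangle|\le C(\lambda/z+\beta/a')$.*

*(c) For $\zeta>0$, there is an orthogonal projection $\Pi$ of rank at most $1/\zeta$ with $E\langle u(y),x-\Pi x\rangle^2\le4\zeta\log(1/a')+2$. This part holds for any system with any margin.*

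*Proof.* (a) Shifting the set by $(\log z)v/|v|$ multiplies its measure by at least $\exp(\tfrac12\log^2z)$. Apply Lemma S2.

(b) Let $\rho=720\lambda/z$ and $|v|=1$. Shift the set $\{x\in A:\langle v,u(x)\rangle\ge\rho,\ \langle v,x\rangle\le1\}$ by $\lambda v$. This loses at most a factor $z$ in measure and makes every $d_e$ at least $\lambda\rho$. By Lemma S2, the set has measure at most $C\alpha z^{-3}$.

If $y\succeq x$ and $\langle u(x),u(y)\rangle\ge\rho$, then either $y\in N(x)$, or $x$ lies in this set with $v=u(y)$. Hence
$$P\{\langle u(x),u(y)\rangle\ge\rho\}\le2(\beta+C\alpha z^{-3})/a'.$$
Finally, $E\langle u(x),u(y)\rangle=|Eu(x)|^2\ge0$, so the mean absolute value is at most twice the mean positive part.

(c) The matrix $E\,u(y)u(y)^\top$ has trace one. Let $\Pi$ project on its eigenspaces with eigenvalues above $\zeta$, and let $T$ be the remaining part of the matrix. By Jensen's inequality,
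$$\frac{E\langle x,Tx\rangle}{4\zeta}\le\log\frac1{a'}+\log\int\exp\frac{\langle p,Tp\rangle}{4\zeta}\,d\gamma(p)\le\log\frac1{a'}+\frac1{2\zeta}.\qquad ∎$$

**Splitting the system.** For a set $F$ of indices, put $a(F)=\gamma(\bigcup_FA_e)$ and $b(F)=\gamma(\bigcup_FH_e)$. Given $\Lambda$, choose a maximal $F$ with $b(F)\le\Lambda a(F)$. Since $a$ is additive and $b$ is subadditive, every $F'$ disjoint from $F$ has $a(F')\le b(F')/\Lambda$. In the system of the remaining indices, (S.2) therefore improves to
$$\gamma(N(x))\le\alpha/\Lambda. \tag{S.3}$$
Take $\Lambda=z^{3/2}$ and bound $a(F)$ by Lemma S2. The system then splits into two, of the following types.

- **Type I:** $\gamma(\bigcup H_e)\le\alpha z^8$. Here we set $\beta=\alpha$ and $\delta=\lambda/10$.
- **Type II:** $\gamma(N(x))\le\alpha z^{-3/2}$ for all $x\in A$. Here we set $\beta=\alpha z^{-3/2}$ and $\delta=z^{-1/10}$.

In both types, $\gamma(N(x))\le\beta$. The next lemma shows that later directions are rarely close to zero at $x$.

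**Lemma S4.** *In either type, let $A'\subset A$ have measure $a'\ge\beta\sqrt z$, and put $P'=\gamma(\cdot\mid A')$. Then the set*
$$T=\big\{x\in A':P'\{y\succeq x:|\langle u(y),x\rangle|\le\delta\}>\log^{-2}z\big\}$$
*has measure $o(a')$.*

*Proof.* Draw $y_1,\dots,y_{200}$ independently from $P'$, and write $v_i=u(y_i)$. Call the tuple *regular* if $|\langle v_i,v_k\rangle|\le1/\log z$ for $i\ne k$, and
$$P'\{y:|\langle u(y),v_i\rangle|>1/\log z\}\le z^{-1/4}\quad\text{for every }i.$$
By Lemma S3(b) and Markov's inequality, regularity fails with probability $O(z^{-1/4}\log z)$. Say that the tuple *fits* $x$ if it is regular and, for all $i$, $y_i\succeq x$ and $|\langle v_i,x\rangle|\le\delta$. For $x\in T$, this has probability at least $\frac12\log^{-400}z$.

*Type II.* Fix a regular tuple and let $V$ be its span. If the tuple fits $x$, the projection of $x$ on $V$ lies in a ball of radius $C\delta$, which has Gaussian measure at most $Cz^{-20}$. By slicing and Lemma S2, these points $x$ have measure at most $C\alpha z^{-14}$. Averaging over tuples gives $\gamma(T)\le C\alpha z^{-14}\log^{400}z$.

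*Type I.* Put $\xi=2\delta(\sum_{i\le100}v_i-\sum_{i>100}v_i)$. Exchanging the halves of the tuple changes the sign of $\xi$. So for $x\in T$, with probability at least $\frac14\log^{-400}z$ the tuple fits $x$ and $\langle u(x),\xi\rangle\ge0$. On this event, $x'=x+\xi$ lies in $\bigcup H_e$. Moreover, the ratio of the Gaussian densities at $x$ and at $x'$ is
$$\exp(\langle x,\xi\rangle+|\xi|^2/2)\le\exp(1000\delta^2)=z^{10}.$$

For any point $x'$, define
$$L(x')=\big\{y\in A':\langle u(y),x'\rangle>1,\ \ P'\{y'\succeq y:\langle u(y'),x'\rangle>1\}\le z^{-1/5}\big\}.$$
Considering an element of smallest index shows that $P'(L(x'))\le z^{-1/5}$.

On the event above, $y_1,\dots,y_{100}\in L(x')$. Indeed, $\langle v_i,x'\rangle\ge\delta-o(1)>1$ for $i\le100$. Also, a point $y\succeq x$ with $\langle u(y),x'\rangle>1$ either lies in $N(x)$ or has $|\langle u(y),v_i\rangle|>1/\log z$ for some $i$. Such points have $P'$-measure at most $z^{-1/2}+200z^{-1/4}\le z^{-1/5}$.

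Change variables from $x$ to $x'$ for each tuple, and then average over tuples. This gives
$$\tfrac14\gamma(T)\log^{-400}z\le z^{10}\,\gamma\Big(\bigcup H_e\Big)\,z^{-20}\le\alpha z^{-2}.$$
In both types, $\gamma(T)=o(\alpha/z)$, while $a'\ge\alpha/z$. ∎

**Lemma S5.** *In either type, $\gamma(A)\le C\beta(z/\delta)\log(\lambda/\delta)$.*

*Proof.* Suppose not, and shrink $A$ so that its measure is $a=C_1\beta(z/\delta)\log(\lambda/\delta)$, with $C_1$ a large constant.

*Step 1: assigning scales.* Take $\Pi$ from Lemma S3(c) with $A'=A$ and $\zeta=z^{-2}$. Let $A^\circ=\{x\in A:|\Pi x|\le3z\}$. By concentration, $A\setminus A^\circ$ is negligible. Among the numbers $3z2^{-k}\ge z^{2/3}$, $k\ge0$, let $s(y)$ be the smallest $s$ such that
$$\gamma\{x\in A^\circ:\langle u(y),\Pi x\rangle>s\}\le\beta/z.$$

If $s(y)$ is not the lowest scale, a random $x\in A^\circ$ has $\langle u(y),\Pi x\rangle>s(y)/2$ with probability at least $z^{-3}$. Sampling $\lceil z^4\rceil$ points, we obtain a list of vectors $b$ in the range of $\Pi$, with $|b|\le3z$, with the following property. Outside a negligible set, every such $y$ has a *partner* $b$ in the list with $\langle u(y),b\rangle>s(y)/2$.

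Put $I(x)=\int_A(\langle u(y),x\rangle-2s(y))_+\,d\gamma(y)$. Splitting $x$ into $\Pi x$ and $x-\Pi x$ gives
$$\int_{A^\circ}I\,d\gamma\le3a\beta+Ca^2z^{-2/3}=o(a\beta z^{2/3}).$$
Discard the points outside $A^\circ$, those above the lowest scale that have no partner, and those with $I(x)>\beta z^{2/3}$. Their total measure is $o(a)$.

For each scale $s$, put
$$w=12\beta s/\delta,\qquad D=\log\{z\lambda/(\delta s)\}\ge1,\qquad a_s=C_2wD.$$
We show that the remaining points of scale $s$ have measure less than $a_s$, for a constant $C_2$ that does not depend on $C_1$. Since $\sum_sa_s\le CC_2\beta(z/\delta)\log(\lambda/\delta)$, this is a contradiction for large $C_1$.

*Step 2: earlier directions are obtuse to later averages.* Suppose that a set $A'$ of remaining points of scale $s$ has measure $a_s$. Remove from it the set $T$ of Lemma S4, which leaves a set $A''$ of measure at least $a_s/2$. Let $\nu$ be a probability on $A''$ with $d\nu/d\gamma\le1/w$, and put $\bar u=\int u\,d\nu$.

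Let $x\in A''$ be such that $y\succeq x$ for $\nu$-almost all $y$. The points with $|\langle u(y),x\rangle|\le\delta$ have $\nu$-measure at most $a_s/(w\log^2z)=o(1)$. Also, $\nu(N(x))\le\beta/w=o(1)$. All other points have $\langle u(y),x\rangle<-\delta$. Therefore
$$\langle\bar u,x\rangle\le-\{1-o(1)\}\delta+\{2s\beta+I(x)\}/w\le-\delta/2. \tag{S.4}$$

Let $\eta=0$ at the lowest scale, and $\eta=\delta s/(200z^2)$ otherwise. If $|\bar u|\le z^{-1/4}$, we claim that all such $x$ outside a negligible set satisfy
$$\langle\bar u,u(x)\rangle<-\eta. \tag{S.5}$$
At the lowest scale, this follows from (S.4) and Lemma S3(a). At another scale, suppose that (S.5) fails, let $b$ be a partner of $x$, and put $v=\bar u+2\eta b/s$. Then $\langle v,u(x)\rangle\ge0$ and
$$\langle v,x\rangle\le-\delta/2+18\eta z^2/s\le-\delta/4\le-|v|\log z.$$
Applying Lemma S3(a) to each vector of the list proves the claim.

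*Step 3: iteration.* Let $\tau=z^{-3}$. Starting from its latest points, cut $A''$ into consecutive blocks $B_0,B_1,\dots$, with $\gamma(B_0)=w$ and $\gamma(B_i)=\tau w$ for $i\ge1$. Define
$$\nu_0=\gamma(\cdot\mid B_0),\qquad\nu_i=(1-\tau)\nu_{i-1}+\tau\gamma(\cdot\mid B_i),\qquad\bar u_i=\int u\,d\nu_i.$$
Each $\nu_i$ has density at most $1/w$, and Lemma S3(b) gives $|\bar u_0|^2\le C(\lambda/z+\delta/s)$. Applying (S.5) to $\nu_{i-1}$ on $B_i$ yields $|\bar u_i|^2\le(1-\tau)|\bar u_{i-1}|^2-\tau\eta+2\tau^2$. By induction, $|\bar u_i|\le z^{-1/4}$ throughout, and
$$|\bar u_i|^2\le\exp(-\tau i)|\bar u_0|^2-\{1-\exp(-\tau i)\}\eta+2\tau.$$
We can reach $\tau i\ge C_2D/3$ with one block to spare.

Above the lowest scale, $|\bar u_0|^2\le C\eta\exp(2D)$ and $\tau=o(\eta)$. The right side is then negative for large $C_2$, which is impossible. At the lowest scale, $D\ge\frac13\log z$, so $|\bar u_i|^2\le3z^{-3}$. By (S.4), the spare block then lies in a half-space of measure at most $\bar\Phi(2z)$. This is impossible too, since that half-space is negligible and the block is not. ∎

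**Upper bound.** By Lemma S5, the part of Type I has measure at most $C\alpha z/\lambda$, and the part of Type II has measure at most $\alpha$. Hence $\mathcal E(\alpha)\le C\alpha z/\sqrt{\log z}$.

**Lower bound.** Take $m\ge2$ statistics with mean zero, unit variance and common correlation $-1/(m-1)$. The events
$$\{Z_j>z,\ Z_k\le-\kappa\text{ for all }k\ne j\},\qquad j=1,\dots,m,$$
are disjoint, and each produces an error in the first pass. Given $Z_j>z$, every other coordinate has conditional mean below $-z/(m-1)$ and conditional variance at most one. So for $\kappa\le z/(m-1)$,
$$\mathcal E(\alpha,\kappa)\ge m\alpha\big\{1-(m-1)\bar\Phi\big(z/(m-1)-\kappa\big)\big\}. \tag{S.6}$$
With $\kappa=0$ and $m=1+\lfloor z/\sqrt{2\log z}\rfloor$, the right side is at least $m\alpha/2$. ∎

### S4. Proof of Theorem 2

The lower bound follows from Proposition 1(b). For the upper bound we may take $\alpha$ small, and now $\langle u_e,u_f\rangle\ge0$ for all $e,f$.

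Apply the splitting of S3 successively with $\Lambda=2^k$, $k=1,\dots,\lceil\log_2z^{3/2}\rceil$, removing a layer $F_k$ each time. The final remainder is of Type II and has measure at most $\alpha$. Put $a_k=a(F_k)$, so that $b(F_k)\le2^ka_k$. Within layer $k$ we have $\gamma(N(x))\le2^{1-k}\alpha$, by (S.2) and (S.3). The layers with $a_k<2\alpha/z$ contribute $o(\alpha)$ in total.

For any other layer, let $\nu$ be normalized Gaussian measure on its later half. Put $\bar u=\int u\,d\nu$ and $\varepsilon=2^{2-k}\alpha/a_k$. Lemma S3(b) gives $|\bar u|^2\le C(\lambda/z+\varepsilon)$. Define
$$f(x)=\int\min\{1,(\langle u(y),x\rangle-1)_+\}\,d\nu(y).$$
Its Gaussian mean is an absolute constant $c_0>0$, and $f\le\varepsilon$ on the earlier half of the layer. Because all inner products are nonnegative, $|\nabla f|\le|\bar u|$ almost everywhere.

If $\varepsilon\le c_0/2$, association and concentration give
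$$\frac{a_k}2\le b(F_k)\,\gamma(f\le c_0/2)\le2^ka_k\exp\Big(-\frac{c_0^2}{8|\bar u|^2}\Big).$$
Thus $|\bar u|^2\ge c/k$. Since $k\le C\log z$, it follows that $\varepsilon\ge c/k$. The same conclusion is immediate if $\varepsilon>c_0/2$. Hence $a_k\le C\alpha k2^{-k}$, and summing over $k$ completes the proof. ∎

### S5. Proof of Theorem 3

Let $m=\lceil1/\theta\rceil$, so that $(m-1)\theta<1<m\theta$. The lower bound follows from (S.6), or from a single statistic when $m=1$. Constants in this section may depend on $\theta$ and on the fixed parameters chosen below.

Consider a system with margin $\kappa=\theta z$. If all $d_e\ge g$, where $0\le g\le\kappa$, replace $(d_e,r_e)$ by $(d_e-g,r_e+g)$. By raising, this gives a system of margin zero and level $\alpha\exp(-gz)$. Lemma S2 then yields
$$\gamma(A)\le C\alpha z^6\exp(-gz). \tag{S.7}$$

Suppose that $\gamma(A)\ge(m+2\varepsilon)\alpha$ along a sequence $\alpha\to0$, and fix a small $\eta>0$. By (S.7), we may assume that $d_e\le\eta z$ for all $e$ and that $\gamma(A)=(m+\varepsilon)\alpha$. Let $P'=\gamma(\cdot\mid A)$.

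Choose $x_0$ in the earliest part of $A$ of measure $\varepsilon\alpha/(m+1)$. Delete this part and $N(x_0)$, and repeat. By (S.2), we can choose $m+1$ points in this way. Hence, under $P'^{\otimes(m+1)}$, the event
$$\langle u(x_k),x_i\rangle\le-(\theta-\eta)z\qquad\text{for all }0\le i<k\le m \tag{S.8}$$
has probability at least some $p_0(m,\varepsilon)>0$.

Take $\Pi$ from Lemma S3(c), with $\zeta$ a sufficiently small constant. With probability at least $1-p_0/2$, we have $|\langle u(x_k),x_i-\Pi x_i\rangle|\le\eta z$ for all $i<k$. As the rank of $\Pi$ is bounded, $P'\{|\Pi x|>(1+\eta)z\}\to0$.

Take an $\eta z$-net of bounded size in the ball of radius $2z$ in the range of $\Pi$. For $v$ in the net, consider
$$\{x\in A:\langle u(x),v\rangle\le-(\theta-3\eta)z,\ \ \langle x,v\rangle\ge-(\theta-6\eta)z^2\}.$$
Shift this set by $-\eta v$ and apply (S.7) with $g=\eta(\theta-3\eta)z$. Its measure is at most $C\alpha z^6\exp(-\eta^2z^2)=o(\alpha)$.

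Some tuple therefore satisfies (S.8) and avoids all these exceptional events. Approximating $\Pi x_i$ by a point of the net gives $\langle\Pi x_i,\Pi x_k\rangle\le-(\theta-8\eta)z^2$ for $i<k$. Hence
$$0\le\Big|\sum_{i=0}^m\Pi x_i\Big|^2\le(m+1)z^2\{(1+\eta)^2-m(\theta-8\eta)\}.$$
The right side is negative for small $\eta$, a contradiction. ∎

### S6. Proofs of the Propositions

*Proof of Proposition 1.* (a) Almost surely, $S_0$ contains one member of each pair. For every such set $S$, symmetry gives $P\{\max_JZ_j>q_\alpha(S)\}\le2\alpha$. Thus $q_\alpha(S_0)\ge q_{2\alpha}(J)$, which proves the bound. For one tied pair, the error event is $\{|Z_1|>\sigma_1z_\alpha\}$.

(b) We have $|S_0|/|J|\to1/2$ in probability and $\Phi(q_\alpha(S_0))^{|S_0|}=1-\alpha$. Bounding $q_\alpha(S_0)$ between deterministic quantiles gives $P\{\max_JZ_j\le q_\alpha(S_0)\}\to(1-\alpha)^2$. ∎

*Proof of Proposition 2.* Work on the event that defines $W$. Let $S$ be the final set, and if it is nonempty put $q=q_\alpha(S)$. Each $j\in S$ has $0<X_j\le q$, so $|\mu_j|\le4(q+W)/3$. The definition of $W$ then gives $q\le W+(q+W)/3$, that is, $q\le2W$. A claim with $\mu_j>4W$ has $X_j>2W$, so it belongs to $S_0\setminus S$ and is certified. This proves the width bound.

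For the second statement, note that for $w\ge0$,
$$\sum_jP(|Z_j|>w+|\mu_j|/4)\le\exp(-w^2/2)\sum_j\exp(-\mu_j^2/32)\le(1+\sqrt{8\pi})B\exp(-w^2/2).\qquad ∎$$

*Proof of Proposition 3.* We use two facts about the maximum of $p$ centered Gaussian variables whose variances are bounded away from zero and infinity (Chernozhukov et al., 2015, 2017). Its density is at most $C\sqrt{\log(2p)}$. Changing each covariance by at most $\Delta$ changes its distribution function by at most $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$.

Consequently there is $\eta=o(\ell^{-1/2})$ such that, with probability tending to one, $\max_j|\hat X_j-\mu_j-Z_j|\le\eta$ and $\hat q_\alpha(S)\ge q_{\alpha'}(S)+2\eta$ for all $S$. Put $X_j=\mu_j-\eta+Z_j$, so that $X_j\le\hat X_j\le X_j+2\eta$. A false certificate gives some $j\in J_0$ with
$$X_j>q_{\alpha'}(\{k\in J_0:\hat X_k>0\})\ge q_{\alpha'}(\{k\in J_0:X_k>0\}).$$
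This is an error of the Gaussian signed test on $J_0$, which has probability at most $\mathcal E(\alpha')$.

For (4.1), we use the coupling of Sakhanenko (1984). It matches $M$ independent centered variables bounded by one with independent normal variables of the same variances, so that the largest difference $\Delta$ of partial sums satisfies $E\exp(c\Delta)\le1+\sqrt M$. Apply it independently to each pair. The coupling error of a window average is centered, with subexponential norm $O(\ell/(Mh))$. Summing over pairs and maximizing over $J$ bounds the coupling error in $\hat X$ by $O_p(\ell^2/\sqrt{Mh})$. The bias is $O(\sqrt{nMh^3})$. By Hoeffding's inequality, the covariance error is $O_p(\sqrt{\ell/(Mh)}+h)$. Bounded score ratios give the variance condition, and the stated rates give the rest of Assumption (A). ∎
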